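# Local polynomial estimation of the variogram of an isotropic Gaussian field without smoothness or mixing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local polynomial semivariogram of an intrinsic, isotropic Gaussian process in dimension $d\ge2$, observed at $n$ independent random locations in a region of size $\lambda$. The lag is large compared with the bandwidth and small compared with the region, and the expected number of pairs in the smoothing window diverges. In this setting we bound the bias and find the asymptotic variance uniformly over all semivariograms, with no condition on smoothness or on the decay of dependence. With bandwidth $\lambda n^{-2/d}$ and degree $p\ge\max\{1,(d-3)/2\}$, the estimator attains the minimax rate over every class defined by an upper envelope that is smallest at the lag of interest. Consistency and asymptotic normality are also characterized.

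*Keywords:* Intrinsic stationarity; Isotropy; Local regression; Long memory; Minimax rate; Variogram

## 1. Introduction

Let $\{Z(\mathrm s):\mathrm s\in\mathbb R^d\}$ be an intrinsic and isotropic random process. Its increments have mean zero and
$$\operatorname{Var}[Z(\mathrm s)-Z(\mathrm s')]=2\gamma(\|\mathrm s-\mathrm s'\|),$$
where $\gamma$ is the semivariogram. Given observations at $\mathrm s_1,\dots,\mathrm s_n$, a kernel $K$ and a bandwidth $h$, the local polynomial semivariogram $\tilde\gamma_h(s)$ of degree $p$ is the coefficient $\vartheta_0$ in the minimizer of
$$\sum_{i<j}\Big[\tfrac12(Z(\mathrm s_i)-Z(\mathrm s_j))^2-\sum_{k=0}^p\vartheta_kz_{ij}^k\Big]^2K(z_{ij}),\qquad z_{ij}=\frac{\|\mathrm s_i-\mathrm s_j\|-s}{h}. \tag{1}$$

García-Soidán et al. (2003) introduced the case $p=1$, building on the covariance estimators of Hall et al. (1994) and Hall and Patil (1994). Their Theorem 3.1 gives a bias of order $h^2$ and a variance of order $\lambda^{-d}$, where $\lambda$ is the size of the sampling region. It requires three derivatives of $\gamma$, integrable covariances of the squared increments, and the coupling $\lambda^d\sim cnh$.

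Limit theorems for related estimators are due to García-Soidán (2007), Li et al. (2007), Li et al. (2008) and Błaszczyszyn et al. (2026), all under weak dependence. Wang and Ghosh (2026) prove consistency of a sieve likelihood estimator when the covariance matrices have bounded eigenvalues. Marceca et al. (2026) obtain minimax rates for a different target, the spectral coefficients of a field on the sphere, under regularity of the spectrum.

Weak dependence excludes standard models, such as the linear semivariogram in the plane and the Bessel hole effect. Outside weak dependence, the closest work concerns other statistics. Guyon and León (1989) found the threshold at which quadratic variations of a process on the line cease to be asymptotically normal. Maini and Nourdin (2024) treat integrals of a continuously observed, stationary and isotropic Gaussian field. They obtain the order of the variance and a central limit theorem under a sufficient condition on the radial spectral measure.

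The aim of this paper is to remove the smoothness condition, the dependence condition and the coupling, for Gaussian processes with $d\ge2$ and lags $h\ll s\ll\lambda$. Isotropy replaces the first two. It forces $\gamma$ to have some smoothness away from the origin, a fact that goes back to Schoenberg (1938); see also Gneiting (1999). It also spreads the spectral mass over spheres, which is the mechanism used by Maini and Nourdin (2024).

We show that the contribution of dependence to the variance has the order of one explicit sum $V$, whatever the semivariogram. We then show that no estimator has worst-case risk of smaller order than $V$ over the semivariograms lying below the given one. Together with a second lower bound, this proves that one estimator, with one bandwidth, is rate optimal over all the envelope classes of Theorem 3.5. For example, over all semivariograms bounded by 1 and for $2\le d\le5$, the minimax mean squared error at a fixed lag has order
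$$\lambda^{-(d-1)}+(\lambda^d/n^2)^{(d-1)/d},\qquad 1\ll\lambda\ll n^{2/d},$$
and the local linear estimator attains it.

Section 2 contains the hypotheses and notation. The results are stated and compared with earlier ones in Section 3. The proofs are given in the appendix.

## 2. Notation and hypotheses

We will work under the following conditions.

(H1) $K$ is a bounded, symmetric density supported in $[-1,1]$, and $p\ge1$ is fixed.

(H2) $d\ge2$, and $Z$ is intrinsic and isotropic with jointly Gaussian increments. Its semivariogram is not identically zero, and is the sum of a nugget effect (possibly zero) and a continuous semivariogram.

(H3) $\mathrm s_i=\lambda U_i$, where the $U_i$ are independent of each other and of $Z$. Their common density $f_0$ is fixed, bounded and has bounded support.

(H4) $h/s\to0$, $s/\lambda\to0$ and $N=n^2s^{d-1}h\lambda^{-d}\to\infty$.

The number $N$ is the order of the expected number of pairs in the window. Each of $\gamma,s,h,\lambda$ may depend on $n$, so the general results are uniform in $\gamma$. They also cover a fixed region with shrinking lags. Unless otherwise stated, the positive constants $c,C$ and those implied by $\asymp$ depend only on $d,p,K,f_0$, and inequalities hold for large $n$.

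Put $P(z)=(1,z,\dots,z^p)^{\mathrm T}$ and
$$S_K=\int KPP^{\mathrm T},\qquad \hat S=\sum_{i<j}K(z_{ij})P(z_{ij})P(z_{ij})^{\mathrm T}.$$
The equivalent kernel (Fan and Gijbels, 1996) is $K_p(z)=P(0)^{\mathrm T}S_K^{-1}P(z)K(z)$. It integrates to 1, and $K_1=K$.

Problem (1) can be singular, and unmodified local polynomial estimators may have infinite variance (Seifert and Gasser, 1996). We therefore use (1) on the event $\mathcal E$ that $\hat S-\frac12\sum_{i<j}K(z_{ij})S_K$ is positive definite, and set $\tilde\gamma_h(s)=0$ otherwise. The probability of $\mathcal E$ tends to 1. All moments below are unconditional.

Write $d\theta$ for the uniform probability on the unit sphere, $A_d$ for the area of that sphere, and $\Omega(t)=\int\cos(t\theta_1)\,d\theta$. The semivariograms in (H2) are exactly the nonzero functions
$$\gamma(t)=\tau_0+\tau_2t^2+\int_{(0,\infty)}(1-\Omega(t\omega))\,F(d\omega),\qquad t>0, \tag{2}$$
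with $\tau_0,\tau_2\ge0$ and $F$ a measure satisfying $\int\min(1,\omega^2)F(d\omega)<\infty$ (Yaglom, 1987).

Let $G$ be the finite measure equal to $\min(1,s\omega)^2F(d\omega)$ on $(0,\infty)$, with mass $2d\tau_2s^2$ at $0$. Define
$$G_k=G\Big(\Big[\frac{k-1}\lambda,\frac k\lambda\Big)\Big),\qquad V=V(\gamma)=\sum_{k\ge1}\frac{G_k^2}{k^{d-1}},\qquad \Lambda=\max_{k\ge1}\frac{G_k}{k^{d-1}},$$
$$\delta=n^{-1}+N^{-1},\qquad v_n=\gamma(s)^2\delta+V.$$
Finally, let $I_j=\int f_0^j$ and
$$\rho(x;u,u')=\tfrac12\operatorname{Cov}\big[Z(u/2)-Z(-u/2),\,Z(x+u'/2)-Z(x-u'/2)\big],$$
$$B(x)=\iint\rho(x;s\theta,s\theta')^2\,d\theta\,d\theta',\qquad \Theta=\iint\big(\gamma(s)-\tfrac12\gamma(s\|\theta-\theta'\|)\big)^2d\theta\,d\theta'.$$

## 3. Main results

**Theorem 3.1.** *Assume (H1)–(H4) and let $\beta=\min\{p+1,(d-1)/2\}$. Then*
$$|E[\tilde\gamma_h(s)]-\gamma(s)|\le C\gamma(s)\{(h/s)^\beta+\delta^2\}, \tag{3}$$
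*and $\operatorname{Var}[\tilde\gamma_h(s)]=(1+o(1))\sigma_n^2$, where*
$$\sigma_n^2=\frac{4\gamma(s)^2\int K_p^2}{A_dI_2N}+\frac{8I_3\Theta}{I_2^2n}+\frac2{I_2^2}\iint f_0^2(y)f_0^2(y')B(\lambda(y-y'))\,dy\,dy'. \tag{4}$$
*The three terms in (4) have the exact orders $\gamma(s)^2/N$, $\gamma(s)^2/n$ and $V$, respectively. In particular $\sigma_n^2\asymp v_n$.*

The proof is given in Section A.3. For a fixed model we obtain the following.

**Corollary 3.2.** *Assume (H1)–(H4), with $s$ and $\gamma$ fixed and $\gamma$ not constant on $(0,\infty)$.*

(a) *$\tilde\gamma_h(s)$ is consistent in mean square if and only if $\gamma(t)=o(t^2)$ as $t\to\infty$.*

(b) *If $\lambda^d\delta\to0$, then*
$$\lambda^d\operatorname{Var}[\tilde\gamma_h(s)]\to\frac{2I_4}{I_2^2}\int_{\mathbb R^d}B(x)\,dx\in(0,\infty].$$
*The limit is finite if and only if $G$ has a density $G'$ with $\int G'(\omega)^2\omega^{1-d}d\omega<\infty$.*

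(c) *If $\gamma$ has $p+1$ continuous derivatives near $s$, the bias is*
$$\frac{\gamma^{(p+1)}(s)}{(p+1)!}h^{p+1}\int z^{p+1}K_p(z)\,dz+o(h^{p+1})+O(\delta^2).$$

**Remark 3.3.** Under the rates of García-Soidán et al. (2003), $\lambda^d\delta\asymp h$ and $\delta^2=o(h^2)$. Thus (b) and (c) with $p=1$ recover their expansions for Gaussian processes at a fixed lag, and (b) shows exactly when the variance has order $\lambda^{-d}$. In this comparison we read their integrability condition (S5) with one of the four points held fixed, and we include the polar Jacobian $t^{d-1}$ in their constant $B_d$.

**Remark 3.4.** Fix $s$. For the hole effect $\gamma=1-\Omega$, the measure $G$ is a single atom and $V\asymp\lambda^{1-d}$. For $\gamma(t)=t^\alpha$, $0<\alpha<2$, the measure $F$ has density proportional to $\omega^{-1-\alpha}$. Then $V\asymp\lambda^{-\min(d,4-2\alpha)}$, with an extra factor $\log\lambda$ when $d=4-2\alpha$. The linear model in the plane therefore has $V\asymp\lambda^{-2}\log\lambda$.

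We turn to optimality and to the choice of bandwidth. Let $\Phi:(0,\infty)\to[1,\infty]$ be any function with $\Phi(s)=1$, possibly depending on $n$. Denote by $\mathcal G(\Phi)$ the class of processes satisfying (H2) with $\gamma\le\Phi$.

**Theorem 3.5.** *Assume (H1) and (H3), with $d\ge2$ and $p+1\ge(d-1)/2$. Take*
$$h=\lambda n^{-2/d}, \tag{5}$$
*and suppose that $h/s\to0$ and $s/\lambda\to0$. Put $R_n=(h/s)^{d-1}+\sup_{\mathcal G(\Phi)}V(\gamma)$. Then*
$$cR_n\le\inf_{\hat\gamma}\sup_{\mathcal G(\Phi)}E[(\hat\gamma-\gamma(s))^2]\le\sup_{\mathcal G(\Phi)}E[(\tilde\gamma_h(s)-\gamma(s))^2]\le CR_n,$$
*where the infimum is over all estimators based on the locations and the observations. The constants do not depend on $\Phi$.*

**Corollary 3.6.** *In Theorem 3.5, let $\Phi(t)=\max(1,t/s)^\alpha$ with $0\le\alpha<2$. With constants that may depend on $\alpha$,*
$$R_n\asymp\Big(\frac{\lambda}{s\,n^{2/d}}\Big)^{d-1}+\Big(\frac s\lambda\Big)^{\min(d-1,\,4-2\alpha)}L_n,$$
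*where $L_n=\log(\lambda/s)$ if $\alpha=(5-d)/2>0$, and $L_n=1$ otherwise.*

**Remark 3.7.** The bandwidth (5) depends neither on $\gamma$ nor on the lag, whereas that of García-Soidán et al. (2003) involves $\gamma''$ and fourth-order moments. The local linear fit is enough for $d\le5$.

For $\alpha=0$ and $d\le5$, the best size of the region is $\lambda/s\asymp n^{1/d}$, which gives $R_n\asymp n^{-(d-1)/d}$. At a fixed lag this is pure increasing-domain sampling, which their condition (S6) excludes.

The same estimates determine when the limit law is normal.

**Theorem 3.8.** *Under (H1)–(H4), $(\tilde\gamma_h(s)-E[\tilde\gamma_h(s)])/\sigma_n$ converges in law to the standard normal distribution if and only if $\Lambda^2=o(v_n)$. If $d\le4$, this holds for every fixed lag and every fixed bounded semivariogram. For each $d\ge5$ it fails for some fixed bounded semivariogram when the sampling is dense enough.*

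The upper bounds do not depend on normality of the process.

**Proposition 3.9.** *Assume (H1)–(H4), with Gaussianity replaced by the following condition. The increments have finite fourth moments, and there is a fixed bounded, integrable function $\kappa$ such that*
$$|\operatorname{cum}(X,X,X',X')|\le\gamma(s)^2\kappa((x-x')/s)$$
*whenever $X,X'$ are increments over distances at most $2s$, with midpoints $x,x'$. Then (3) holds and*
$$\operatorname{Var}[\tilde\gamma_h(s)]=(1+o(1))\sigma_n^2+O\big(\gamma(s)^2\{\delta+(s/\lambda)^d\}\big).$$
*The upper bound in Theorem 3.5 extends to these processes, with a constant depending on $\kappa$.*

**Remark 3.10.** The restriction $d\ge2$ is essential. On the line a Gaussian sinusoid has a bounded semivariogram, whose scale cannot be estimated consistently from one realization. Our results are pointwise in the lag and do not treat the boundary case $s=O(h)$. As in the linear case, $\tilde\gamma_h$ need not itself be a valid semivariogram.

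## Appendix A

Rescaling space leaves every $G_k$ unchanged, so we take $s=1$. Then $\lambda\to\infty$ and $h\to0$. Except in Section A.5, we also normalize $\gamma(1)=1$. Write $q(\omega)=\min(1,\omega)$ and, for vectors, $q(\xi)=q(\|\xi\|)$. Functions of $\omega$ are extended to $0$ by continuity.

We will use these standard facts about Bessel functions:

- $\Omega(t)=1-t^2/(2d)+O(t^4)$ near $0$, and $\Omega(t)<1$ for $t>0$.
- $\Omega(t)=c\,t^{-(d-1)/2}\{\cos(t-(d-1)\pi/4)+O(t^{-1})\}$ as $t\to\infty$.
- Every derivative of $\xi\mapsto\Omega(\|\xi\|)$ is $O((1+\|\xi\|)^{-(d-1)/2})$.

In particular $1-\Omega(t)\asymp\min(1,t)^2$, and (2) gives
$$\gamma(t)\asymp\tau_0+\int\frac{\min(1,t\omega)^2}{q(\omega)^2}\,G(d\omega). \tag{A.1}$$
Hence the total mass of $G$, and $\sup_{t\le4}\gamma(t)$, are at most $C\gamma(1)$.

In proving Theorems 3.1 and 3.8 we may assume $\tau_2=0$. Indeed, for fixed $n$, move the atom of $G$ at $0$ to a point $\varepsilon<1/\lambda$. This changes no $G_k$. As $\varepsilon\to0$, the modified semivariogram converges to $\gamma$ uniformly on bounded sets. Since the weights of the estimator have bounded absolute sum (see Section A.3), its law and its first two moments converge, as does $\sigma_n^2$. It suffices to take $\varepsilon=\varepsilon_n$ small enough.

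### A.1. Spectral estimates

Define
$$m_r(\xi,\eta)=\int2\sin\frac{r\xi\cdot\theta}2\sin\frac{r\eta\cdot\theta}2\,d\theta=\Omega\Big(\frac{r\|\xi-\eta\|}2\Big)-\Omega\Big(\frac{r\|\xi+\eta\|}2\Big).$$

**Lemma A.1.**

(a) *$|m_1(\xi,\eta)|\le Cq(\xi)q(\eta)$. Also $|m_r-m_{r'}|(\xi,\eta)\le\epsilon(r,r')q(\xi)q(\eta)$, where $\epsilon(r,r')\to0$ as $r-r'\to0$ within compact subsets of $(0,\infty)$. The normalized semivariograms are equicontinuous on such subsets.*

(b) *There is $c_0>0$ such that $m_1(\xi,\eta)\ge cq(\xi)q(\eta)$ whenever $\|\xi-\eta\|\le c_0$ and $\xi\cdot\eta\ge\|\xi\|\|\eta\|/2$.*

(c) *There is a polynomial $\pi$ of degree at most $p$ with $\pi(1)=\gamma(1)$ and $|\gamma-\pi|\le Ch^\beta$ on $[1-h,1+h]$.*

*Proof.* (a) Let $\Delta_\xi g=g(\cdot+\xi)-g(\cdot-\xi)$. For even $g$ with two bounded derivatives,
$$2|g(\xi+\eta)-g(\xi-\eta)|=|\Delta_\xi\Delta_\eta g(0)|\le C\|g\|_{C^2}q(\xi)q(\eta).$$
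The map $r\mapsto\Omega(r\|\cdot\|/2)$ is continuous in the $C^2$ norm, because the derivatives are continuous and vanish at infinity. This gives both bounds. Equicontinuity follows from $m_r(\xi,\xi)=1-\Omega(r\|\xi\|)$ and (2).

(b) The smooth function $t\mapsto\Omega(\sqrt t)$ has negative derivative at $0$, and $\sup_{t\ge t_0}\Omega(t)<1$ for every $t_0>0$. Hence $\Omega(a)-\Omega(b)\ge c\min(1,b^2-a^2)$ for all small $a\ge0$ and all $b\ge a$. Take $a=\|\xi-\eta\|/2$ and $b=\|\xi+\eta\|/2$. Then $b^2-a^2=\xi\cdot\eta$, and $\min(1,\|\xi\|\|\eta\|)\ge q(\xi)q(\eta)$.

(c) We approximate $t\mapsto(1-\Omega(t\omega))/q(\omega)^2$ for each $\omega$. For $\omega\le1/h$, use its Taylor polynomial of degree $p$ at $t=1$. If $\omega\le1$, the error is at most $Ch^{p+1}\omega^{p-1}\le Ch^\beta$. If $1<\omega\le1/h$, it is at most
$$C(h\omega)^{p+1}\omega^{-(d-1)/2}\le C(h\omega)^\beta\omega^{-\beta}=Ch^\beta.$$
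For $\omega>1/h$, use the value at $t=1$, with error at most $Ch^{(d-1)/2}$. Integrate against $G$ and add $\tau_0$. ∎

Let $\mu$ be the rotation-invariant measure on $\mathbb R^d$ with radial part $G$, and let $\nu=q^{-2}\mu$. In the complex space $L^2(\nu)$ put
$$\chi_{x,u}(\xi)=\sqrt2\,\mathrm e^{\mathrm i\xi\cdot x}\sin(\xi\cdot u/2).$$
If the two increments have no common endpoint, the nugget cancels and (2) gives
$$\rho(x'-x;u,u')=\langle\chi_{x,u},\chi_{x',u'}\rangle=\int2\cos(\xi\cdot(x'-x))\sin\frac{\xi\cdot u}2\sin\frac{\xi\cdot u'}2\,\nu(d\xi). \tag{A.2}$$

Write $\chi\otimes\chi=\langle\cdot,\chi\rangle\chi$. For real integrable $g$, with $\hat g(\xi)=\int\mathrm e^{\mathrm i\xi\cdot y}g(y)\,dy$, define
$$T(g,u)=\int g(y)\,\chi_{\lambda y,u}\otimes\chi_{\lambda y,u}\,dy,\qquad T_r(g)=\int T(g,r\theta)\,d\theta,\qquad T=I_2^{-1}T_1(f_0^2).$$
The operator $T_r(g)$ has kernel $\hat g(\lambda(\xi-\eta))m_r(\xi,\eta)$. By (A.2), the last term of (4) is $2\|T\|_{\rm HS}^2$, where HS denotes the Hilbert–Schmidt norm.

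Finally, put $f_u(y)=f_0(y+u/(2\lambda))f_0(y-u/(2\lambda))$ and
$$\bar T=I_2^{-1}\iint K_p(z)(1+hz)^{d-1}T(f_u,u)\,d\theta\,dz,\qquad u=(1+hz)\theta.$$

**Lemma A.2.**

(a) *For fixed $R$ and $\|u\|,\|u'\|\le2$, $\int_{\|y\|\le R}\rho(\lambda y;u,u')^2dy\le C_RV$.*

(b) *$\|T\|_{\rm HS}^2\asymp V$ and $\|T\|_{\rm op}\asymp\Lambda$.*

(c) *$\|\bar T-T\|_{\rm HS}^2=o(1)V$.*

*Proof.* Choose $c_0<1$ small enough for Lemma A.1(b), and such that $\operatorname{Re}\widehat{f_0^2}(\xi)\ge I_2/2$ for $\|\xi\|\le c_0$. Partition $\mathbb R^d$ into a grid of cubes of diameter $c_0/\lambda$. Cut the cubes by a fixed finite partition into cones, in each of which all angles are at most $\pi/3$. Call the resulting sets cells.

Let $H_k=\{(k-1)/\lambda\le\|\xi\|<k/\lambda\}$. A cell $D$ meets at most two of these shells, and $H_k$ meets at most $Ck^{d-1}$ cells. Rotation invariance gives $\mu(D\cap H_k)\le Ck^{1-d}G_k$. With the Cauchy–Schwarz inequality and the pigeonhole principle for the lower bounds, we obtain
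$$\sum_D\mu(D)^2\asymp V,\qquad\max_D\mu(D)\asymp\Lambda. \tag{A.3}$$
Summing over pairs of cubes then yields
$$\iint\mathrm e^{-\lambda^2\|\xi-\eta\|^2/2}\mu(d\xi)\mu(d\eta)\le CV,\qquad\sup_\xi\int\mathrm e^{-\lambda^2\|\xi-\eta\|^2/2}\mu(d\eta)\le C\Lambda. \tag{A.4}$$

(a) Let $\mu'$ be a symmetric signed measure with $|\mu'|\le C\mu$, so that $\hat\mu'$ is real. By Fubini's theorem and (A.4),
$$\int_{\|y\|\le R}\hat\mu'(\lambda y)^2dy\le C_R\int\mathrm e^{-\|y\|^2/2}\hat\mu'(\lambda y)^2dy\le C_RV. \tag{A.5}$$
By (A.2), $\rho(\cdot\,;u,u')$ agrees almost everywhere with such a transform.

(b) In the order of positive operators, $0\le T\le CT_1(\mathrm e^{-\|\cdot\|^2/2})$. The kernel of the last operator is bounded in modulus by $C\mathrm e^{-\lambda^2\|\xi-\eta\|^2/2}q(\xi)q(\eta)$. The upper bounds follow from (A.4), using Schur's test with the function $q$ for the operator norm.

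For the lower bounds, the functions $g_D=q1_D$ are orthogonal, with $\|g_D\|^2=\mu(D)$. Lemma A.1(b) and the choice of $c_0$ give $\langle Tg_D,g_D\rangle\ge c\mu(D)^2$. Thus $\|T\|_{\rm op}\ge c\max_D\mu(D)$ and $\|T\|_{\rm HS}^2\ge c\sum_D\mu(D)^2$. Now use (A.3).

(c) If $g$ is supported in a fixed ball and $\|u\|\le2$, then (a) gives
$$\|T(g,u)\|_{\rm HS}^2=\iint g(y)g(y')\rho(\lambda(y'-y);u,u)^2dy\,dy'\le C\|g\|_2^2V.$$
By continuity of translations, $\|f_u-f_0^2\|_2\to0$ uniformly for $\|u\|\le2$. We may therefore replace $(1+hz)^{d-1}f_u$ by $f_0^2$ in $\bar T$, which leaves $I_2^{-1}\int K_p(z)T_{1+hz}(f_0^2)\,dz$. By Lemma A.1(a) and (A.5),
$$\|T_r(f_0^2)-T_1(f_0^2)\|_{\rm HS}^2\le\epsilon(r,1)^2\iint f_0^2(y)f_0^2(y')\hat\mu(\lambda(y-y'))^2dy\,dy'\le C\epsilon(r,1)^2V.$$
Since $\int K_p=1$, the claim follows. ∎

### A.2. Sums over pairs of locations

For $e=\{i,j\}$ with $i<j$, write $r_e=\|\mathrm s_i-\mathrm s_j\|$, $z_e=z_{ij}$ and $X_e=(Z(\mathrm s_i)-Z(\mathrm s_j))/\sqrt2$. Let $\rho_{ee'}$ be the covariance of $X_e$ and $X_{e'}$ given the locations. Put
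$$M=\binom n2A_dI_2h\lambda^{-d}\sim\tfrac12A_dI_2N,\qquad a_e=\frac{K_p(z_e)}M,\qquad b_e=\frac{1\{|z_e|\le1\}}M.$$

The pair formed by $(U_i+U_j)/2$ and $\mathrm s_i-\mathrm s_j$ has density $\lambda^{-d}f_u(y)$ at $(y,u)$. Consequently, for bounded $g$ supported in $[-1,1]$,
$$M^{-1}\sum_eE[g(z_e)]\to\int g. \tag{A.6}$$
Also $\bar T=\binom n2E[a_e\chi_e\otimes\chi_e]$, where $\chi_e=\chi_{(\mathrm s_i+\mathrm s_j)/2,\,\mathrm s_i-\mathrm s_j}$.

**Lemma A.3.**

(a) *Let $Y=\sum_{e,e'}b_eb_{e'}\rho_{ee'}^2$. Then $E[Y]\le Cv_n$ and $E[Y^2]\le Cv_n^2$. In the expansion*
$$E[Y^2]=\sum E[b_{e_1}b_{e_2}b_{e_3}b_{e_4}\rho_{e_1e_2}^2\rho_{e_3e_4}^2],$$
*the terms in which $e_1\cup e_2$ meets $e_3\cup e_4$ contribute at most $C\delta v_n^2$.*

(b) *If $\zeta_e$ is a function of $(U_i)_{i\in e}$ with $|\zeta_e|\le b_e$, then $\sum_e\zeta_e$ has variance at most $C\delta$ and fourth central moment at most $C\delta^2$.*

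*Proof.* Let $J$ contain at most six indices, and let $E_J$ denote expectation given $(U_i)_{i\in J}$. Given one endpoint of a pair, the probability that $|z_e|\le1$ is at most $Ch\lambda^{-d}$. Hence $E_J[b_e]\le Cn^{-2}$ unless $e\subset J$, in which case $b_e\le C/N$. It follows that
$$\sum_eE_J[b_e]\le C,\qquad\sum_{e:\,e\cap J\ne\emptyset}E_J[b_e]\le C\delta. \tag{A.7}$$
If $e\subset J$ and $|z_e|\le1$, we also have
$$\sum_{e'}E_J[b_{e'}\rho_{ee'}^2]\le Cv_n. \tag{A.8}$$
Indeed, the pairs meeting $J$ contribute at most $C\delta$, because $|\rho_{ee'}|\le C$ when $b_{e'}\ne0$. Each other pair contributes at most $CM^{-1}h\lambda^{-d}V\le Cn^{-2}V$, by Lemma A.2(a).

(a) Sum over $e_4$ and then over $e_2$ by (A.8), conditioning each time on the pairs that remain. Then sum over $e_3$ and $e_1$ by (A.7). This bounds $E[Y^2]$, and hence $E[Y]$. For the restricted sum we may assume by symmetry that $e_3$ meets $e_1$. The sum over $e_3$ then gives the factor $\delta$.

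(b) The centred summands are bounded by $b_e+Cn^{-2}$, and these bounds also satisfy (A.7). A product of centred summands has mean zero unless each of its pairs meets another one. For two factors, (A.7) gives $C\delta$. For four factors, the intersection graph has at most two components. The pairs can thus be ordered so that at least two of them meet an earlier one. Summing from last to first gives $C\delta^2$. ∎

### A.3. Proof of Theorem 3.1

*Bias.* Let $S=\hat S/M$. By (A.6) and Lemma A.3(b),
$$ES\to S_K,\qquad E\|S-ES\|^2\le C\delta,\qquad E\|S-ES\|^4\le C\delta^2.$$
The event $\mathcal E$ holds when $S$ lies in a fixed neighbourhood of $S_K$, so $\Pr(\mathcal E^c)\le C\delta^2$.

We have $\tilde\gamma_h(1)=\sum_ew_eX_e^2$, where
$$w_e=M^{-1}P(0)^{\mathrm T}S^{-1}P(z_e)K(z_e)$$
on $\mathcal E$, and $w_e=0$ otherwise. The definition of $\mathcal E$ implies $\sum_e|w_e|\le C$. On $\mathcal E$ the weights reproduce polynomials of degree $p$. With $\pi$ from Lemma A.1(c), the conditional bias on $\mathcal E$ is therefore $\sum_ew_e(\gamma-\pi)(r_e)=O(h^\beta)$. This proves (3).

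*Linearization.* Define
$$Q=\sum_ea_e(X_e^2-\gamma(r_e)),\qquad W=M^{-1}\sum_eK(z_e)P(z_e)(\gamma-\pi)(r_e),$$
and the bounded constant $\gamma^*=1+P(0)^{\mathrm T}(ES)^{-1}EW$.

Let $\mathcal A=\{\|S-ES\|\le\delta^{1/8}\}$. Then $\Pr(\mathcal A^c)\le C\delta^{3/2}$, and $\mathcal A\subset\mathcal E$ for large $n$. On $\mathcal A$ we have $|w_e-a_e|\le o(1)b_e$ uniformly, and
$$\tilde\gamma_h(1)-\gamma^*-Q=\sum_e(w_e-a_e)(X_e^2-\gamma(r_e))+P(0)^{\mathrm T}\{S^{-1}W-(ES)^{-1}EW\}.$$

Given the locations, $\operatorname{Cov}[X_e^2,X_{e'}^2]=2\rho_{ee'}^2$. On $\mathcal A$, the first term therefore has mean square at most $o(1)E[Y]=o(v_n)$. The second is bounded by $C(\|W-EW\|+h^\beta\|S-ES\|)$, whose mean square is $O(h^{2\beta}\delta)$ by Lemma A.3(b).

On $\mathcal A^c$, the conditional mean square of the left side is at most $C(1+Y)$. Its contribution is at most
$$C\Pr(\mathcal A^c)+C\{E[Y^2]\Pr(\mathcal A^c)\}^{1/2}=o(v_n).$$
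Since $E[Q]=0$, we conclude that
$$E\big[(\tilde\gamma_h(1)-E[\tilde\gamma_h(1)]-Q)^2\big]=o(v_n). \tag{A.9}$$

*Variance of $Q$.* We split $E[Q^2]=2\sum_{e,e'}E[a_ea_{e'}\rho_{ee'}^2]$ into three parts.

If $e=e'$, then $\rho_{ee}=\gamma(r_e)=1+o(1)$ by equicontinuity. By (A.6), these terms give $(2+o(1))M^{-1}\int K_p^2$. This is asymptotic to the first term of (4).

There are $n(n-1)(n-2)$ ordered couples $(e,e')$ with exactly one common index. Let $u,u'$ be the vectors from the common location to the other two. For $\|u\|,\|u'\|\le2$ their joint density is, uniformly,
$$\lambda^{-2d}\int f_0(y)f_0(y+u/\lambda)f_0(y+u'/\lambda)\,dy=\lambda^{-2d}(I_3+o(1)).$$
Moreover,
$$\rho_{ee'}^2=\tfrac14\{\gamma(\|u\|)+\gamma(\|u'\|)-\gamma(\|u-u'\|)\}^2.$$
Pass to polar coordinates. Use boundedness when the two directions are close, and equicontinuity otherwise. These terms give
$$2n^3M^{-2}\lambda^{-2d}A_d^2h^2(I_3\Theta+o(1))=\frac{8I_3\Theta+o(1)}{I_2^2n}.$$
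Here $\Theta\le C$. Also $\Theta\ge c$, because by equicontinuity its integrand is close to $1/4$ when $\|\theta-\theta'\|$ is close to $1$.

Disjoint pairs are independent. By (A.2) and Lemma A.2, they give
$$2(1+O(n^{-1}))\|\bar T\|_{\rm HS}^2=(2+o(1))\|T\|_{\rm HS}^2\asymp V.$$

Thus $E[Q^2]=(1+o(1))\sigma_n^2$, and the three terms have the stated orders. Together with (A.9), this proves the theorem. ∎

### A.4. Proof of Corollary 3.2

(a) For every fixed $k$,
$$G(\{0\})^2\le V\le G([0,k/\lambda))^2+k^{1-d}G([0,\infty))^2.$$
Hence $V\to G(\{0\})^2$. Dominated convergence in (2) gives $\gamma(t)/t^2\to\tau_2$. Now apply Theorem 3.1.

(b) Let $g(y)=\int f_0^2(x)f_0^2(x+y)\,dx$. This function is continuous, with $0\le g\le g(0)=I_4$. The last term of (4), multiplied by $\lambda^d$, is $2I_2^{-2}\int g(x/\lambda)B(x)\,dx$. The limit follows from dominated convergence if $\int B<\infty$, and from Fatou's lemma otherwise.

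Choose $R$ with $G([0,R))>0$. The Cauchy–Schwarz inequality gives $G([0,R))^2\le V\sum_{k\le R\lambda+1}k^{d-1}$, so
$$\liminf\lambda^dV>0. \tag{A.10}$$
The limit is therefore positive, and it is finite exactly when $\lambda^dV$ is bounded.

Now $\lambda^dV$ is comparable to the squared $L^2$ norm of $\sum_kG_k|H_k|^{-1}1_{H_k}$, and these densities converge weakly to $\mu$. If their norms are bounded, weak compactness shows that $\mu$ has a square-integrable density. The converse follows from Jensen's inequality. In polar coordinates this is the stated condition.

(c) On $\mathcal E$, Taylor's formula gives the conditional bias
$$\frac{\gamma^{(p+1)}(1)}{(p+1)!}h^{p+1}\sum_ew_ez_e^{p+1}+o(h^{p+1}).$$
The sum is bounded. It converges in probability to $\int z^{p+1}K_p$, by (A.6) and Lemma A.3(b). The event $\mathcal E^c$ contributes $O(\delta^2)$. ∎

### A.5. Proofs of Theorem 3.5 and Corollary 3.6

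*Upper bound.* Under (5), $N=h^{1-d}$ and $\beta=(d-1)/2$. The semivariogram $(1-\Omega)/2$ belongs to $\mathcal G(\Phi)$ and has $V\asymp\lambda^{1-d}$. Hence
$$R_n\ge c(h^{d-1}+\lambda^{1-d})\ge c(h/\lambda)^{(d-1)/2}=cn^{-(d-1)/d}\ge c/n. \tag{A.11}$$
Theorem 3.1 now gives the upper bound.

For the lower bounds we use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Consider two centred Gaussian processes, with semivariograms $\gamma_0,\gamma_1$ and covariance matrices $\Sigma_0,\Sigma_1$ at the locations. Put
$$\Xi=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}.$$
If $\|\Xi\|_{\rm HS}\le1/2$, the conditional Kullback–Leibler divergence is at most $\|\Xi\|_{\rm HS}^2/2$. By Pinsker's inequality, the conditional total variation distance is thus always at most $2\|\Xi\|_{\rm HS}$. So if $E\|\Xi\|_{\rm HS}^2\le1/16$, every estimator has risk at least $(\gamma_1(1)-\gamma_0(1))^2/16$ under one of the two processes.

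*The term $h^{d-1}$.* Let $O=\{\omega\in[1/h,2/h]:\Omega(\omega)>0\}$ and
$$\Upsilon(t)=h\int_O\Omega(t\omega)\,d\omega.$$
This is an isotropic covariance function with $\Upsilon(0)\le1$. The expansion of $\Omega$ at infinity gives $\Upsilon(1)\ge ch^{(d-1)/2}$. Its spectral density on $\mathbb R^d$ is at most $Ch^d$ and has integral at most 1. By Plancherel's theorem, $\int\Upsilon(\|x\|)^2dx\le Ch^d$.

Take stationary processes of variance $1/2$ with $\gamma_0(t)=1/2$ and $\gamma_1(t)=(1-\varepsilon\Upsilon(t))/2$ for $t>0$, where $0<\varepsilon\le1$. Both have the form (2) and are bounded by 1, so they belong to $\mathcal G(\Phi)$. The matrix $\Xi$ has zero diagonal and other entries $\varepsilon\Upsilon(r_e)$. Therefore
$$E\|\Xi\|_{\rm HS}^2\le C\varepsilon^2n^2\lambda^{-d}h^d=C\varepsilon^2.$$
A small fixed $\varepsilon$ gives the lower bound $ch^{d-1}$.

*The term $V$.* Fix any $\gamma$ with $V=V(\gamma)>0$. We construct two semivariograms below $\gamma$ that differ at $1$ by at least $c\sqrt V$. The use of spectral factors with compactly supported Fourier transforms is borrowed from the theory of equivalence of Gaussian measures (Ibragimov and Rozanov, 1978, Chapter III).

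Choose a radial Schwartz probability density $\psi$ that is positive on the closed unit ball and has compactly supported Fourier transform. The normalized square of the transform of a narrow, smooth, nonnegative radial bump is an example. Put
$$\psi_k=1_{H_k}*\lambda^d\psi(\lambda\,\cdot).$$
Then $0\le\psi_k\le1$. Also $\psi_k\ge c$ on $H_k$, because each point of $H_k$ lies in the closure of a ball of diameter $1/\lambda$ contained in $H_k$.

For $0<\varepsilon\le1$ define
$$q_k=q(k/\lambda),\qquad c_k=\frac{G_k}{q_k^2|H_k|},\qquad\varepsilon_k=\frac{\varepsilon k^{1-d}G_k}{\sqrt V}\le1,$$
$$\phi_0=\sum_kc_k\psi_k^2,\qquad\phi_1=\sum_kc_k\psi_k^2(1+\varepsilon_k1_{H_k}).$$
These are radial, integrable spectral densities. Let $\gamma_0,\gamma_1$ be their semivariograms.

First we check domination. Since $\psi_k^2\le\psi_k$,
$$\int\min(1,t\|\xi\|)^2\psi_k^2\,d\xi\le|H_k|\min(1,tk/\lambda)^2\int(1+\|\eta\|)^2\psi(\eta)\,d\eta.$$
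For $\omega\in[(k-1)/\lambda,k/\lambda)$ we have
$$\frac{\min(1,tk/\lambda)}{q_k}\le\frac{2\min(1,t\omega)}{q(\omega)}.$$
This is immediate for $k\ge2$, and for $k=1$ it reads $\min(\lambda,t)\le2\min(1/\omega,t)$. By (A.1), it follows that $\gamma_0\le\gamma_1\le2\gamma_0\le C\gamma$ on $(0,\infty)$.

Next, the separation is
$$\gamma_1(1)-\gamma_0(1)=\sum_k\varepsilon_kc_k\int_{H_k}(1-\Omega(\|\xi\|))\psi_k^2\,d\xi\ge c\sum_k\varepsilon_kG_k=c\varepsilon\sqrt V.$$

It remains to bound $\Xi$. Define $\mathsf A:\mathbb C^n\to\bigoplus_kL^2(\mathbb R^d)$ by
$$(\mathsf Ax)_k(\xi)=\sqrt{c_k}\,\psi_k(\xi)\sum_jx_j\mathrm e^{\mathrm i\xi\cdot\mathrm s_j}.$$
Then $\Sigma_0=\mathsf A^*\mathsf A$, which is invertible because the locations are almost surely distinct. Also $\Sigma_1-\Sigma_0=\mathsf A^*\mathsf M\mathsf A$, where $\mathsf M$ multiplies the $k$th component by $\varepsilon_k1_{H_k}$.

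Every component of $\mathsf Ax$ has Fourier transform supported in one ball $\mathcal B$ of radius $C\lambda$. Let $\Pi$ be the orthogonal projection onto the sequences with this property. The map $\mathsf A\Sigma_0^{-1/2}$ is an isometry into the range of $\Pi$. Hence, for almost every configuration of locations,
$$\|\Xi\|_{\rm HS}^2\le\|\mathsf M\Pi\|_{\rm HS}^2=(2\pi)^{-d}|\mathcal B|\sum_k\varepsilon_k^2|H_k|\le C\sum_k\varepsilon_k^2k^{d-1}=C\varepsilon^2.$$

Take $\varepsilon$ small and fixed, and divide both spectral densities by a constant so that $\gamma_0,\gamma_1\le\gamma$. This does not alter $\Xi$. The minimax risk over the semivariograms below $\gamma$ is thus at least $cV(\gamma)$. Taking the supremum over $\gamma\le\Phi$ completes the proof of Theorem 3.5. ∎

*Proof of Corollary 3.6.* For $0<a\le1$, (A.1) at $t=1/a$ gives $G([0,a])\le Ca^{2-\alpha}$. Grouping $k$ into dyadic blocks,
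$$V\le C\sum_{j\ge0}2^{-j(d-1)}\min(1,2^j/\lambda)^{4-2\alpha}.$$
This is the required upper bound, except when $d=5$ and $\alpha=0$. In that case $\tau_2=0$, and $F$ has mass at most 1 by Fatou's lemma. Since $G_k\le(k/\lambda)^2F([(k-1)/\lambda,k/\lambda))$, we get $V\le\lambda^{-4}$.

Conversely, let $F$ be an atom of mass $ca^{-\alpha}$ at $a\in[1/\lambda,1]$. Then $\gamma(t)\le Cca^{-\alpha}\min(1,ta)^2\le t^\alpha$ for small $c$, and $V\asymp a^{4-2\alpha}(a\lambda)^{1-d}$. The choices $a=1$ and $a=1/\lambda$ give the two powers.

If $\alpha=(5-d)/2>0$, place such atoms at all the points $a=2^j/\lambda\le1$, $j\ge0$. Because $0<\alpha<2$, we still have $\sum_aa^{-\alpha}\min(1,ta)^2\le Ct^\alpha$. Each atom contributes a term of order $\lambda^{1-d}$ to $V$, which gives the logarithm. ∎

### A.6. Proof of Theorem 3.8

By (A.9), it suffices to study $Q/\sigma_n$. We use the fourth-moment argument for the second Wiener chaos (compare Nualart and Peccati, 2005), conditionally on the locations.

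Given the locations, $Q$ has the law of $\sum_j\ell_j(\zeta_j^2-1)$ with independent standard normal $\zeta_j$, where
$$t_2:=\sum_j\ell_j^2=\sum_{e,e'}a_ea_{e'}\rho_{ee'}^2,$$
$$t_4:=\sum_j\ell_j^4=\sum a_{e_1}a_{e_2}a_{e_3}a_{e_4}\rho_{e_1e_2}\rho_{e_2e_3}\rho_{e_3e_4}\rho_{e_4e_1}.$$

Only overlapping couples of pairs contribute to $\operatorname{Var}[t_2]$. Their product moments sum to $O(\delta v_n^2)$, by Lemma A.3(a). The products of their means sum to $O(v_n^2/n)$, since among couples of a given type only a fraction $O(1/n)$ meets a given set of four indices. Thus $2t_2/\sigma_n^2\to1$ in $L^2$.

In $E[t_4]$, the disjoint quadruples give $(1+O(n^{-1}))\operatorname{tr}\bar T^4$. For the others, apply the Cauchy–Schwarz inequality to the factors $\rho_{e_1e_2}\rho_{e_3e_4}$ and $\rho_{e_2e_3}\rho_{e_4e_1}$. Any two intersecting pairs belong to different couples in at least one of these factors. Lemma A.3(a) therefore bounds the contribution by $C\delta^{1/2}v_n^2$. By Lemma A.2,
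$$E[t_4]=\operatorname{tr}T^4+o(v_n^2),\qquad c\Lambda^4\le\operatorname{tr}T^4\le C\Lambda^2V.$$
Hence $E[t_4]=o(v_n^2)$ if and only if $\Lambda^2=o(v_n)$.

If $E[t_4]=o(v_n^2)$, Lyapunov's theorem applies conditionally and gives the normal limit.

Conversely, suppose that $Q/\sigma_n$ is asymptotically standard normal. Then so is $Q^*=Q/\sqrt{2t_2}$, set equal to 0 when $t_2=0$. Its sixth moments are bounded, so $E[Q^{*4}]\to3$. On $\{t_2>0\}$ its conditional fourth moment is $3+12t_4/t_2^2$. It follows that $t_4/v_n^2\to0$ in probability. The convergence also holds in mean, because $t_4\le t_2^2$ and $t_2^2/v_n^2$ is uniformly integrable. This proves the criterion.

Now let $\gamma$ be fixed and bounded, with $d\le4$. The case $G=0$ is trivial. Otherwise $\tau_2=0$ and $F$ is finite. For each fixed $k$, (A.10) gives
$$G_k\le(k/\lambda)^2F((0,k/\lambda))=o(\lambda^{-2})=o(\sqrt V).$$
Also $\max_{k>k_0}k^{1-d}G_k\le k_0^{(1-d)/2}\sqrt V$ for every $k_0$. Hence $\Lambda^2=o(V)$.

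For $d\ge5$, take $F(d\omega)=\omega^{-3/4}1_{(0,1)}(\omega)\,d\omega$. Then $G_k\le C\lambda^{-9/4}k^{5/4}$ and $G_1\asymp\lambda^{-9/4}$. Thus $\Lambda^2\asymp V\asymp\lambda^{-9/2}$, and the criterion fails whenever $\delta=O(\lambda^{-9/2})$. ∎

### A.7. Proof of Proposition 3.9

The proof of (3) uses only second moments of $Z$. The estimates involving $\rho_{ee'}$ depend only on $\gamma$, so they also remain valid, including when $\tau_2>0$.

Given the locations, we now have $\operatorname{Cov}[X_e^2,X_{e'}^2]=2\rho_{ee'}^2+\kappa_{ee'}$, where $\kappa_{ee'}$ is the fourth cumulant. Since $\kappa$ is bounded and $\int\kappa(\lambda y)\,dy=O(\lambda^{-d})$, the proof of (A.8) gives
$$\sum_{e'}E_J[b_{e'}|\kappa_{ee'}|]=O(\delta+\lambda^{-d}).$$
Lemma A.3(a) thus holds with $\rho_{ee'}^2+|\kappa_{ee'}|$ in place of $\rho_{ee'}^2$, and $v_n+\lambda^{-d}$ in place of $v_n$. The fourth moments of the increments used remain bounded, so (A.9) holds with $o(v_n+\lambda^{-d})$ on the right. Finally,
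$$E[Q^2]=(1+o(1))\sigma_n^2+O(\delta+\lambda^{-d}).$$
This proves the variance formula. The last assertion follows from (A.11). ∎
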